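\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Direct Proof of Mean-Covariance Controllability for Linear Stochastic Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the controllability theorem of Velho, Bonalli, Auriol and Boussaada for linear stochastic systems with bounded deterministic coefficients, additive noise and a constant input delay. The delay imposes a lower bound on the final covariance. The theorem says that, if the underlying deterministic system is controllable on every interval ending at the final time, then adapted controls reach every mean together with every covariance strictly above this bound. Our proof consists of one explicit control, which cancels the noise observed up to a suitable instant and puts a Gaussian vector in its place. It needs no Artstein transformation, Riccati equation or earlier controllability theorem. We also show that the assumption is necessary if the result is to hold for all noise coefficients, and that the bound itself need not be reachable.
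\end{abstract}

\begin{IEEEkeywords}
Covariance steering, input delay, stochastic controllability, Gramian.
\end{IEEEkeywords}

\section{Introduction}

A controller for a noisy plant has to regulate the spread of the state as well as its average. Covariance steering makes this requirement precise by prescribing the first two moments of the solution of a Stochastic Differential Equation (SDE) at a final time $T$, see \cite{CGP2,LT1}.

When the input acts with a delay $h$, the controller cannot respond to the noise that arrives after $T-h$. This noise contributes a covariance $\Sigma_{\min}(T)$ to the final state, whatever the control. Velho, Bonalli, Auriol and Boussaada \cite[Lemma 4 and Theorem 6]{VBAB} identified this threshold and showed that, for totally controllable dynamics, every covariance strictly above it is reachable. Their proof removes the delay by the Artstein transformation \cite{Artstein}, relates the covariances and the Gramians of the two systems, and obtains the control from a theorem of Mahmudov \cite{Mahmudov} on non-delayed SDEs. The existence of the control thus rests on that external result.

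Several other proofs of covariance controllability are available when there is no delay. For constant coefficients, Chen, Georgiou and Pavon use a canonical form and an induction on the dimension \cite{CGP2}, completed in \cite{CGPadd}. For time-varying coefficients, Liu and Tsiotras solve a boundary value problem for coupled Riccati and Lyapunov equations \cite{LT1,LT2}. The shortest argument we know, and the closest to ours, is \cite[Section I-A]{CGPadd}. It leaves a time-invariant system uncontrolled until shortly before $T$, and deducts from the target the covariance of the noise still to come. A noiseless covariance steering problem remains, which is solved by citing controllability on $\mathrm{GL}^+(n,\R)$ \cite{AG}; a closed-form Riccati feedback for the noiseless problem is given in \cite{LZT}. These works construct state feedbacks, which is more than the theorem of \cite{VBAB} asks for. However, they start from a positive definite covariance, whereas in \cite{VBAB} the initial covariance is zero and the noise may be degenerate.

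We keep the idea of waiting and deducting from \cite{CGPadd}, but we do not transform one covariance into another. We discard the accumulated state and steer, path by path, to a Gaussian vector built from past Wiener increments. This is a linear problem in $\R^n$, which Kalman's Gramian formula \cite[Chapter 1]{Coron} solves in one line, with or without a delay. Both devices have precedents: Gramian controls on a short final interval are used for approximate controllability, e.g., in \cite{BG}, and auxiliary random inputs are used for discrete-time covariance steering in \cite[Proposition 2]{LT2}. The note contains two things:

\begin{enumerate}
\item A complete proof of the threshold and of \cite[Theorem 6]{VBAB}, for arbitrary initial and final means. Its only prerequisites are the variation of constants formula and the law of a Wiener integral. The control is explicit and the final state is Gaussian.
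\item Two short arguments, not needed for the proof, showing that the statement is sharp. The Gramian assumption cannot be weakened if all noise coefficients are to be allowed, and the threshold cannot in general be included among the targets.
\end{enumerate}
The minimum-energy and linear quadratic problems that are also studied in \cite{VBAB} are not treated here.

Section \ref{PF} fixes the setting, and Section \ref{OL} contains the proof. Section \ref{CL} rewrites the control in terms of a single state measurement. Sharpness is discussed in Section \ref{SH}.

\section{Problem formulation}\label{PF}

\subsection{Notations}

Fix $0<h<T$. Let $(\Omega,(\F_t)_{t\ge0},\mathbb{P})$ be a complete filtered probability space carrying a scalar Wiener process $W$. As usual, $W$ is adapted and its increments after time $t$ are independent of $\F_t$. The control space $\mathcal{U}=L^2_\F([0,T],\R^m)$ consists of the progressively measurable processes $U$ with $\E\int_0^T|U(t)|^2dt<\infty$.

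We write $\Sigma_X(t)$ for the covariance of $X(t)$, and $\mathcal{N}(\mu,\Sigma)$ for the possibly degenerate Gaussian law with mean $\mu$ and covariance $\Sigma$. For symmetric matrices, $P\succeq Q$ (resp.\ $P\succ Q$) means that $P-Q$ is positive semi-definite (resp.\ definite). The transition matrix of $\dot x=A(t)x$ is $\Phi_A(t,s)$.

\subsection{Control system and assumptions}

The state $X(t)\in\R^n$ obeys
\begin{equation}\label{eq:sys}
\begin{split}
dX(t)={}&\big(A(t)X(t)+B(t)U(t-h)+r(t)\big)\,dt\\
&+\sigma(t)\,dW_t,
\end{split}
\end{equation}
where $X(0)=X_0\in\R^n$, and $U\in\mathcal{U}$ is extended by zero to $[-h,0)$. The task is to prescribe $\E[X(T)]$ and $\Sigma_X(T)$.

\begin{assumption}\label{asm}
(i) The coefficients $A$, $B$, $r$, $\sigma$ are deterministic, measurable and essentially bounded on $[0,T]$.

(ii) For every $s\in(h,T)$, the Gramian
\[
G_s\triangleq\int_s^T\Phi_A(T,t)B(t)B(t)^\top\Phi_A(T,t)^\top dt
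\]
is invertible.
\end{assumption}

Item (ii) is controllability of $\dot x=Ax+Bu$ on the intervals $[s,T]$. It therefore follows from controllability on all subintervals, the property that \cite[Assumption 1]{VBAB} is stated to express. The formula displayed there has a shifted endpoint, to which we return in Section \ref{SH}. Nothing beyond (i) is required of $\sigma$, which may vanish.

\subsection{System reduction}

Only the final state matters, so we transport all data to time $T$. Set
\begin{gather*}
b(t)\triangleq\Phi_A(T,t)B(t),\qquad g(t)\triangleq\Phi_A(T,t)\sigma(t),\\
c\triangleq\Phi_A(T,0)X_0+\int_0^T\Phi_A(T,t)r(t)\,dt .
\end{gather*}
The variation of constants formula reads
\begin{equation}\label{eq:voc}
X(T)=c+\int_0^{T-h}\! b(t+h)U(t)\,dt+\int_0^T\! g(t)\,dW_t .
\end{equation}
For $s\in[0,T]$, the noise that arrives after $s$ and its covariance are
\[
N_s\triangleq\int_s^T g(t)\,dW_t,\qquad
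\Gamma_s\triangleq\int_s^T g(t)g(t)^\top dt .
\]
Since $g$ is deterministic, $N_s$ is a Wiener integral, so that
\begin{equation}\label{eq:noise}
N_s\sim\mathcal{N}(0,\Gamma_s),\quad\text{and $N_s$ is independent of $\F_s$.}
\end{equation}
The threshold of \cite{VBAB} is $\Sigma_{\min}(T)\triangleq\Gamma_{T-h}$.

\section{Covariance steering: an explicit control}\label{OL}

\subsection{The covariance threshold}

The lower bound comes from the independence argument of \cite[Lemma 4]{VBAB}, which can be applied directly to \eqref{eq:voc}.

\begin{lemma}\label{lem:lower}
Under Assumption \ref{asm}(i), every $U\in\mathcal{U}$ gives $\Sigma_X(T)\succeq\Sigma_{\min}(T)$.
\end{lemma}
\begin{proof}
By \eqref{eq:voc}, $X(T)-N_{T-h}$ is $\F_{T-h}$-measurable. Hence \eqref{eq:noise} yields
\begin{equation}\label{eq:split}
\Sigma_X(T)=\operatorname{Cov}\big(X(T)-N_{T-h}\big)+\Gamma_{T-h},
\end{equation}
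and the first term is positive semi-definite.
\end{proof}

No controllability was used, so the same bound holds with any $t\in[h,T]$ in the role of $T$.

\subsection{Controllability above the threshold}

\begin{theorem}[Mean-covariance controllability]\label{thm:main}
Let Assumption \ref{asm} hold. For all $X_0,X_T\in\R^n$ and $\Sigma_T\succ0$, there is a control $U\in\mathcal{U}$ for which the solution of \eqref{eq:sys} satisfies
\[
X(T)\sim\mathcal{N}\big(X_T,\ \Sigma_T+\Sigma_{\min}(T)\big).
\]
\end{theorem}
\begin{proof}
Since $\Sigma_T\succ0$ and $s\mapsto\Gamma_s$ is continuous, we can choose $\tau\in(0,T-h)$ so close to $T-h$ that
\[
S\triangleq\Sigma_T+\Gamma_{T-h}-\Gamma_\tau\succ0 .
\]
The normalized increments
\[
Z_i\triangleq\sqrt{n/\tau}\,\big(W_{i\tau/n}-W_{(i-1)\tau/n}\big),\quad i=1,\dots,n,
\]
form an $\F_\tau$-measurable vector $Z\sim\mathcal{N}(0,I)$. Define
\begin{align}
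\xi&\triangleq X_T+S^{1/2}Z-c-\int_0^\tau g(t)\,dW_t,\label{eq:xi}\\
U(t)&\triangleq b(t+h)^\top G_{\tau+h}^{-1}\,\xi\quad\text{for } t\in[\tau,T-h],\label{eq:U}
\end{align}
and $U(t)\triangleq0$ otherwise. Then $U\in\mathcal{U}$, because $b$ is bounded and $\xi$ is square integrable and $\F_\tau$-measurable. As
\[
\int_\tau^{T-h}b(t+h)b(t+h)^\top dt=G_{\tau+h},
\]
the control term in \eqref{eq:voc} equals $\xi$. Therefore
\[
X(T)=X_T+S^{1/2}Z+N_\tau .
\]
By \eqref{eq:noise}, the last two terms are independent centered Gaussian vectors. Their covariances add up to $S+\Gamma_\tau=\Sigma_T+\Sigma_{\min}(T)$.
\end{proof}

The case $X_0=X_T=0$ gives \cite[Theorem 6]{VBAB}. Note that $Z$ is in general correlated with the stochastic integral in \eqref{eq:xi}. This is harmless, because that integral cancels path by path in \eqref{eq:voc}.

The same proof covers any square integrable, $\F_0$-measurable initial state, Gaussian or not, since $c$ cancels as well. It also covers a vector-valued Wiener process, with $Z$ built from the first coordinate.

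\section{Covariance steering: sampled-state form}\label{CL}

The stochastic integral in \eqref{eq:xi} does not have to be computed. The control \eqref{eq:U} has no effect on the state up to time $\tau$, so variation of constants on $[0,\tau]$ gives
\begin{equation*}
\begin{split}
\xi={}&X_T+S^{1/2}Z-\Phi_A(T,\tau)X(\tau)\\
&-\int_\tau^T\Phi_A(T,t)r(t)\,dt .
\end{split}
\end{equation*}
The control is thus an affine function of $Z$ and of the single measurement $X(\tau)$. The proof only uses that $Z$ is standard Gaussian and $\F_\tau$-measurable. If the filtration contains an auxiliary Gaussian random generator, $Z$ can be drawn from it, and $W$ need not be observed.

Some randomization is unavoidable under Assumption \ref{asm} alone. Indeed, if $\sigma=0$ and $X_0$ is deterministic, then any well-posed deterministic feedback of the state, or of its predictor, leaves the covariance equal to zero.

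\section{Sharpness of the assumptions}\label{SH}

\subsection{The Gramian condition}

Assumption \ref{asm}(ii) is exactly the condition on $(A,B)$ under which Theorem \ref{thm:main} holds for all $\sigma$. For a criterion with fixed $\sigma$ and no delay, see \cite[Theorem 6]{LT2}.

\begin{proposition}\label{prop:nec}
Let $A$, $B$, $r$ be as in Assumption \ref{asm}(i), and let $G_s$ be singular for some $s\in(h,T)$. Then there are a bounded deterministic $\sigma$ and a matrix $\Sigma_T\succ0$ such that no $U\in\mathcal{U}$ gives $\Sigma_X(T)=\Sigma_T+\Sigma_{\min}(T)$.
\end{proposition}
\begin{proof}
Let $v$ be a unit vector with $G_sv=0$, so that $v^\top b=0$ almost everywhere on $[s,T]$. Take $\sigma(t)=\Phi_A(t,T)v$, that is, $g\equiv v$. By \eqref{eq:voc}, the variable $v^\top(X(T)-N_{s-h})$ is $\F_{s-h}$-measurable for every control. Hence, by \eqref{eq:noise},
\[
v^\top\Sigma_X(T)v\ge v^\top\Gamma_{s-h}v=T-s+h .
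\]
Since $v^\top\Sigma_{\min}(T)v=h$, this rules out $\Sigma_T=\frac12(T-s)I$.
\end{proof}

It matters that the intervals end at the time of the target. The formula displayed in \cite[Assumption 1]{VBAB} involves only intervals $[s,T+h]$, the coefficients being understood on $[0,T+h]$. Without the accompanying requirement on all subintervals, it would not imply the conclusion at time $T$. For example, it is satisfied by the scalar system with $A=r=0$, $\sigma=1$ and $B=\mathbf{1}_{(T,T+h]}$, for which $X(T)=X_0+W_T$ under every control. What that formula does imply is Assumption \ref{asm}(ii) for the horizon $T+h$. Theorem \ref{thm:main} then gives the conclusion at time $T+h$, with a control supported in $[0,T]$. For constant $A$ and $B$, all these conditions reduce to the Kalman rank condition.

\subsection{The strict inequality}

One cannot allow $\Sigma_T=0$ in Theorem \ref{thm:main}, even for a fully actuated system. This is an instance of a known obstruction to writing It\^o integrals as time integrals of square integrable adapted processes, see \cite{LYZ,BZ}. We include a proof.

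\begin{proposition}\label{prop:strict}
Let $n=m=1$, $A=r=0$ and $B=\sigma=1$. Then $\Sigma_X(T)>\Sigma_{\min}(T)$ for every $U\in\mathcal{U}$.
\end{proposition}
\begin{proof}
Put $\theta=T-h$. By \eqref{eq:split}, equality in Lemma \ref{lem:lower} would make $W_\theta+\int_0^\theta U(t)\,dt$ almost surely constant. For $0<\delta<\theta$, multiply this variable by $\Delta=W_\theta-W_{\theta-\delta}$ and take expectations. Since $\Delta$ is centered and independent of $\F_{\theta-\delta}$, we obtain
\[
\delta=-\E\Big[\Delta\int_{\theta-\delta}^{\theta}\!U(t)\,dt\Big]
\le\delta\Big(\E\int_{\theta-\delta}^{\theta}\!U(t)^2dt\Big)^{1/2}
\]
by the Cauchy--Schwarz inequality. The last expectation is therefore at least $1$ for every $\delta$. But it tends to $0$ with $\delta$, because $U\in\mathcal{U}$.
\end{proof}

In particular, Theorem \ref{thm:main} cannot be proved by cancelling all the noise received up to $T-h$. This is why the proof stops at $\tau<T-h$ and absorbs the remainder into $\Sigma_T$.

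\section{Conclusion}

Under Assumption \ref{asm}, the control \eqref{eq:U} reaches any mean and any covariance strictly above the threshold, and checking this takes one substitution into \eqref{eq:voc}. The delay only shifts the interval on which the Gramian is computed. The construction makes no attempt to minimize the control effort or to keep the covariance small before time $T$. It would be of interest to know how far its energy is from the optimum when the target approaches the threshold.

\end{document}
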